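\documentclass[reqno]{amsart}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\one}{\mathbf 1}
\newcommand{\om}{\omega}
\newcommand{\ep}{\epsilon}

\begin{document}
\title{The cavity method and the zeros of the matching polynomial of a regular graph}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
On graphs of large girth the cavity method correctly predicts how the partition function of matchings changes when a vertex or an edge is removed. We ask how close to the complex zeros of the partition function the prediction survives. Let $G$ be $d$-regular with girth at least $g\ge3$, put $N=(d-1)^{\lfloor (g-1)/2\rfloor}$, and rescale the zeros of the matching polynomial to lie in $[-2,2]$. Away from $0$ and $\pm2$, and for $d$ large independently of $g$ and of the size of $G$, we show that the prediction holds down to distance $N^{-1+\ep}$ from the zeros, and that their distribution function is within $N^{-1+\ep}$ of the Kesten--McKay law. The exponent $1$ is optimal for $g=3,4,6,8,12$. Near $0$, the point approached by low real temperatures, we obtain the exponent $1/2$ for large $d$. For every $d\ge3$ we obtain the exponent $1/3$ away from $\pm2$.
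\end{abstract}

\maketitle

\section{INTRODUCTION}

\subsection{Motivation}

Bayati and Nair \cite{BN} justified the cavity method of Zdeborov\'a and M\'ezard \cite{ZM} for counting matchings. They proved that the cavity equations have a unique fixed point on every graph. They also proved that, when the girth is large, this fixed point gives the exact free energy shifts, which are the ratios of partition functions before and after a vertex or an edge is removed.

As functions of the temperature, the two sides of this statement are of different kinds. An exact shift is a rational function, whose zeros and poles are zeros of partition functions. On a regular graph the cavity shift is an algebraic function with a branch cut. The two must therefore separate somewhere near the cut. \emph{How close to the cut do they still agree?} The answer determines how finely the cavity method locates the zeros.

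The arguments in use do not resolve distances below about $1/g$, where $g$ is the girth, because they look only at a tree-like ball. We show that on regular graphs the answer is exponentially small in $g$. For large degree, and away from three points of the cut, agreement continues almost down to the reciprocal of the \emph{volume} of that ball.

\subsection{The zeros of the partition function}

Heilmann and Lieb \cite{HL} proved that the zeros of the matching polynomial are real, and Godsil \cite{Go} related them to the tree of paths of the graph. Ab\'ert, Csikv\'ari, Frenkel and Kun \cite{ACFK} proved that, for $d$-regular graphs of growing girth, their distribution converges weakly to the Kesten--McKay law \cite{Mc}. The proof matches the first $g-1$ moments, and this information yields an error of order $1/g$ (see \cite{So}).

At real inverse temperature $\beta$, the correlation decay estimate of \cite{BGKNT} improves the girth needed in \cite{BN} from order $de^{2\beta}$ to order $\sqrt d\,e^{\beta}$. Dong and Jain \cite{DJ} showed that the worst error per vertex of the logarithm of the Bethe permanent is of order $1/g$. Two results go further at special points. Kahn and Kim \cite{KK} found the asymptotic probability that a vertex is uncovered at $\beta=0$, in every regular graph of large degree. Flaxman and Hoory \cite{FH} showed that a maximum matching misses only a fraction $O((d-1)^{-g/2})$ of the vertices, which bounds the multiplicity of the zero at the origin.

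For adjacency eigenvalues, a local Kesten--McKay law is known for \emph{random} regular graphs \cite{BHY}. We know of no earlier local law for matching zeros. The one proved here requires no randomness and no expansion.

\subsubsection{Problem setup and notation}

Throughout, $G$ is a finite simple $d$-regular graph with $n$ vertices and girth at least $g$, where $d,g\ge3$. Put
\[
q=d-1,\qquad \rho=\lfloor (g-1)/2\rfloor,\qquad N=q^{\rho}.
\]
For a graph $H$, summing over its matchings $M$, define
\[
Z_H=\sum_M e^{-\beta(|V(H)|-2|M|)},\qquad
\mu(H,z)=\sum_M(-1)^{|M|}z^{|V(H)|-2|M|}.
\]
Thus $\mu(H,-ie^{-\beta})=(-i)^{|V(H)|}Z_H$. The zeros of $\mu(G,z)$ lie in $[-2\sqrt q,2\sqrt q]$ by \cite{HL}. We parametrize the lower half-plane by
\begin{equation}\label{eq:param}
z=\sqrt q\,\zeta,\qquad \zeta=\om+\om^{-1},\qquad \om=|\om|e^{i\phi},\quad 0<|\om|<1,\quad 0<\phi<\pi,
\end{equation}
and set
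\[
\eta=1-|\om|^2,\qquad y=-\im\zeta=\frac{\eta\im\om}{|\om|^2}=\frac{\eta\sin\phi}{|\om|}.
\]
As $\eta\to0$, the point $\zeta$ approaches $2\cos\phi$, and $\eta$ measures its distance from the cut. Real temperatures correspond to $\phi=\pi/2$, where $e^{-\beta}=\sqrt q\,\eta/|\om|$.

For a vertex $v$ and an edge $uv$ define
\[
s_v=\sqrt q\,\frac{\mu(G-v,z)}{\mu(G,z)},\qquad
r(u,v)=\sqrt q\,\frac{\mu(G-u-v,z)}{\mu(G-u,z)}.
\]
We call $r(u,v)$ the \emph{exact message}. The exact messages determine all the shifts. For a vertex,
\begin{equation}\label{eq:vertex}
\frac1{s_v}=\zeta-\frac1q\sum_{w\sim v}r(v,w),
\end{equation}
and removing the edge $uv$ multiplies $\mu(G,z)$ by $1+s_ur(u,v)/q$. In this normalization the cavity equation on a regular graph reads $m=1/(\zeta-m)$. So the cavity method predicts
\[
r(u,v)\approx\om,\qquad s_v\approx s_*=\frac{\om}{1-\om^2/q}.
\]

Let $\nu_G$ be the uniform distribution on the zeros of $\mu(G,\sqrt q\,\zeta)$. By \cite{HL,Go}, $s_v=\int(\zeta-x)^{-1}d\nu_v(x)$ for a probability measure $\nu_v$ on these zeros, and $\nu_G=\frac1n\sum_v\nu_v$. In the same way $s_*$ is the transform of the rescaled Kesten--McKay law $\nu_*$, whose density on $[-2,2]$ is $dq\sqrt{4-x^2}/(2\pi(d^2-qx^2))$.

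\subsection{The cavity prediction near the zeros}

Fix $0<\kappa<\pi/4$ and $0<\ep<1/2$. Call $\phi$ \emph{admissible} if $\kappa\le\phi\le\pi-\kappa$, and a \emph{bulk angle} if in addition $|\phi-\pi/2|\ge\kappa$. Put
\[
\Lambda=1\ \text{ for bulk angles},\qquad \Lambda=1/\eta\ \text{ for the other admissible angles}.
\]
The letters $C,c$ denote positive constants that depend only on $\kappa$. The phrase ``$d$ is large'' means $d\ge d_0(\kappa,\ep)$, with no dependence on $g$ or $n$. Since $N=q^\rho$ and $\rho\ge1$, a factor $C^\rho\log N$ is smaller than any fixed positive power of $N$ when $d$ is large.

\begin{theorem}\label{th:main}
Let $d$ be large, let $\phi$ be admissible, and suppose that $\eta/\Lambda\ge N^{-1+\ep}$. Then for every edge $uv$,
\[
\left|\frac{r(u,v)}{\om}-1\right|\le C\,4^\rho\,\frac{\Lambda}{N\eta}.
\]
\end{theorem}

A weaker estimate holds for all degrees.

\begin{theorem}\label{th:all}
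Let $d\ge3$, let $\om$ be as in \eqref{eq:param}, and put $\gamma=|\om|^2/(\sin\phi\,\sqrt{N\eta^3})$. Then $|r(u,v)/\om-1|\le\gamma+\gamma^2$ for every edge $uv$.
\end{theorem}

At real temperature $\gamma^2\le q^{3/2}e^{3\beta}/N$. Hence on regular graphs the shifts are accurate once the girth is linear in $\beta$, rather than exponential in $\beta$. For the zeros we obtain the following.

\begin{theorem}\label{th:zeros}
Let $\phi$ be admissible and $E=2\cos\phi$. Let $\nu$ be $\nu_G$ or any $\nu_v$, and put $D=|\nu((-\infty,E])-\nu_*((-\infty,E])|$.
\begin{itemize}
\item[$(i)$] If $d$ is large and $\phi$ is a bulk angle, then $D\le N^{-1+\ep}$.
\item[$(ii)$] If $d$ is large, then $D\le N^{-1/2+\ep}$.
\item[$(iii)$] For every $d\ge3$, $D\le CN^{-1/3}\log N$.
\end{itemize}
\end{theorem}

The case $g=3$ imposes no condition on cycles. So part $(i)$ locates the bulk zeros of \emph{every} regular graph of large degree to within $O(d^{-1+\ep})$.

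\begin{remark}
The exponent in $(i)$ cannot be improved for $g=3,4,6,8,12$. The graphs $K_{d+1}$ and $K_{d,d}$ have $n\le4N$. So do the incidence graphs of generalized polygons of girth $6$, $8$ and $12$, which exist whenever $q$ is a prime power \cite{EJ}. The distribution function of $\nu_G$ jumps by at least $1/n$ at each zero, so the supremum of $D$ over bulk angles is at least $1/(8N)$. Also $\frac1n\sum_v\im s_v\ge c/(n\eta)$ when $2\cos\phi$ is a zero and $\eta\le1/2$, so the cavity prediction fails for $\eta\ll1/N$. For general $g$, the Erd\H{o}s--Sachs graphs \cite{EJ} have $n=O(N^2)$, so the exponent is right within a factor of two.

Nothing similar holds for adjacency eigenvalues. The incidence graphs above have only $g/2+1$ distinct eigenvalues.
\end{remark}

\begin{remark}
The plan is as follows. Section \ref{sec:tree} compares the exact messages on the tree of paths with arbitrary trial values, and the constant trial value $\om$ gives Theorem \ref{th:all}. That choice ignores the fact that a path cannot revisit a vertex. The relevant paths have length about $1/\eta$, and for $\eta\ll N^{-1/2}$ they may be blocked many times. The main new step is to take as trial value the cavity fixed point of $G$ \emph{with the current path deleted}. This graph is irregular and has cycles, and Section \ref{sec:stab} studies its fixed point. Section \ref{sec:valid} combines the two.
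\end{remark}

\section{Exact and trial messages on the tree of paths}\label{sec:tree}

Since $2\rho<g$, we have the following fact, which is used repeatedly:
\begin{equation}\label{eq:geo}
\text{a non-backtracking walk of length at most $\rho$ is the unique geodesic between its ends.}
\end{equation}

Let $P=(v_0,\dots,v_k)$ be a path with $k\ge1$. We identify it with its vertex set when convenient. Write $P^-=(v_0,\dots,v_{k-1})$, and write $Pw$ for the extension of $P$ by a neighbour $w\notin P$ of $v_k$. Sums over $w$ run over these neighbours, of which there are at most $q$. Define
\[
r(P)=\sqrt q\,\frac{\mu(G-P,z)}{\mu(G-P^-,z)}.
\]
The identity $\mu(H)=z\mu(H-v)-\sum_{w\sim v}\mu(H-v-w)$ gives the recursion of \cite{HL,Go},
\begin{equation}\label{eq:rec}
-\frac1{r(P)}=-\zeta+\frac1q\sum_w r(Pw).
\end{equation}
By induction from the longest paths, $\im r(P)>0$, $\im(-1/r(P))\ge y$ and $|r(P)|\le1/y$.

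Given trial values $\tilde r(P)$ in the upper half-plane, define their residual and their error by
\[
\Delta(P)=\frac1{\tilde r(P)}-\zeta+\frac1q\sum_w\tilde r(Pw),\qquad
\Gamma(P)=\frac{|r(P)-\tilde r(P)|^2}{\im r(P)\,\im\tilde r(P)}.
\]
This measure of error, and the convexity behind the next lemma, come from Froese, Hasler and Spitzer \cite{FHS}. The number $x=|r/\tilde r-1|$ satisfies $x^2\le\Gamma(1+x)$, so
\begin{equation}\label{eq:rel}
|r/\tilde r-1|\le\sqrt\Gamma+\Gamma.
\end{equation}

\begin{lemma}\label{le:comp}
For every path $P$,
\[
\Gamma(P)\,\im\Big(-\frac1{\tilde r(P)}\Big)\le\frac1q\sum_w\Gamma(Pw)\im\tilde r(Pw)+\frac{|\Delta(P)|^2}{y}.
\]
\end{lemma}

\begin{proof}
Let $a=-1/r(P)$ and $\tilde a=-1/\tilde r(P)$. Then $\Gamma(P)=|a-\tilde a|^2/(\im a\,\im\tilde a)$. By \eqref{eq:rec},
\[
a-\tilde a=\frac1q\sum_w\big(r(Pw)-\tilde r(Pw)\big)+\Delta(P).
\]
The Cauchy--Schwarz inequality gives
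\[
|a-\tilde a|^2\le\Big(\frac1q\sum_w\im r(Pw)+y\Big)\Big(\frac1q\sum_w\Gamma(Pw)\im\tilde r(Pw)+\frac{|\Delta(P)|^2}{y}\Big),
\]
and the first factor equals $\im a$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:all}]
Take $\tilde r\equiv\om$. Let $b(P)\le q$ be the number of neighbours of $v_k$ in $P$ other than $v_{k-1}$. Then $\Delta(P)=-\om b(P)/q$. Since $y\im\om=\eta\sin^2\phi$, Lemma \ref{le:comp} gives
\[
\Gamma(P)\le|\om|^2\Big(\frac1q\sum_w\Gamma(Pw)+\frac{|\om|^2}{\eta\sin^2\phi}\cdot\frac{b(P)}q\Big).
\]
Iterating from $(v_0,v_1)=(u,v)$, we get
\[
\Gamma(u,v)\le\frac{|\om|^2}{\eta\sin^2\phi}\sum_{k\ge1}|\om|^{2k}\pi_k.
\]
Here $\pi_k$ is the probability that the uniform non-backtracking walk $v_0,v_1,\dots$ first repeats a vertex at time $k+1$.

The event $v_{k+1}=v_j$ requires $k+1-j\ge g>\rho$. Given the walk up to time $k+1-\rho$, this event prescribes the last $\rho$ steps, by \eqref{eq:geo}. Hence $\pi_k\le k/N$, and $\Gamma(u,v)\le\gamma^2$. Now apply \eqref{eq:rel}.
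\end{proof}

\section{Stability of the cavity equations under deletion of vertices}\label{sec:stab}

From now on $\phi$ is admissible. Functions in this section live on the directed edges of $G$, and inequalities between them are pointwise. We use the norms $\|f\|_p^p=\frac1d\sum_e|f(e)|^p$ and the supremum norm. For a vertex set $S$, let $\one_S(u,v)$ be the indicator of $v\in S$, so that $\|\one_S\|_1=|S|$. Let
\[
Bf(u,v)=\frac1q\sum_{w\sim v,\ w\ne u}f(v,w).
\]
The matrix $B$ is doubly stochastic, so it is a contraction in every $\ell^p$.

The first part of the next lemma uses girth as in Brooks and Lindenstrauss \cite{BL}. The second part reflects the known spectral structure of $B$ (see \cite{LP}), and we prove it directly.

\begin{lemma}\label{le:B}
\begin{itemize}
\item[$(i)$] For $k\ge\rho+1$, we have $\|B^k\|_{1\to\infty}\le2/N$, and both $\|B^k\|_{1\to2}$ and $\|B^k\|_{2\to\infty}$ are at most $\sqrt{2/N}$.
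\item[$(ii)$] If $\phi$ is a bulk angle, then $\|(1-\om^2B)^{-1}\|_{2\to2}\le C_0:=10/\sin2\kappa$.
\end{itemize}
\end{lemma}

\begin{proof}
By \eqref{eq:geo}, every entry of $B^{\rho+1}$ is at most $q^{-\rho-1}$. So $\|B^{\rho+1}\|_{1\to\infty}\le dq^{-\rho-1}\le2/N$. Contractivity and interpolation give the rest of $(i)$.

For $(ii)$, let $Jf(u,v)=f(v,u)$, and let $\Pi f(v,u)=\frac1d\sum_{w\sim v}f(v,w)$. Then $J$ is a self-adjoint involution, $\Pi$ is an orthogonal projection, and $B=JA$ with $A=\Pi-\frac1q(1-\Pi)$. Put $\alpha=\om^2$, take $\|f\|_2=1$, and let
\[
x=\|(1-\alpha B)f\|_2=\|(J-\alpha A)f\|_2.
\]
Clearly $x\ge1-|\alpha|$ and $x\ge1-\|Af\|_2$. The second inequality gives
\[
(1-q^{-2})\|(1-\Pi)f\|_2^2=1-\|Af\|_2^2\le2x.
\]
Therefore $\langle Af,f\rangle=1-(1+q^{-1})\|(1-\Pi)f\|_2^2\ge1-4x$. As $\langle Jf,f\rangle$ is real,
\[
x\ge|\im\alpha|\,|\langle Af,f\rangle|\ge|\im\alpha|-4x.
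\]
Thus $x\ge\max(1-|\alpha|,\ |\alpha|\sin(2\kappa)/5)\ge1/C_0$.
\end{proof}

We next define the cavity fixed point of $G-S$. If $v\in S$, put $m_S(u,v)=0$. Otherwise consider the rooted tree of non-backtracking walks $(u,v,w_1,w_2,\dots)$ with all $w_j\notin S$, and let $\mathcal A$ be its adjacency operator. Define $m_S(u,v)$ as the diagonal entry of $(\zeta-\mathcal A/\sqrt q)^{-1}$ at the root. This number is continuous in $\om$, has positive imaginary part, and has modulus at most $1/y$. The Schur complement formula shows that $m_S$ solves the cavity equations:
\begin{equation}\label{eq:cav}
m_S=\frac{1-\one_S}{\zeta-Bm_S}=\om\,\frac{1-\one_S}{1-\xi_S},\qquad\text{where}\quad \xi_S=\om B(m_S-\om).
\end{equation}
In particular $m_\emptyset=\om$ and $\xi_\emptyset=0$. Put
\[
\tau=\frac{\sin^22\kappa}{1000},\qquad W_S=\sum_{k=1}^{\rho}2^kB^k\one_S.
\]
If $\|\xi_S\|_\infty\le3\tau$, then \eqref{eq:cav} gives
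\begin{equation}\label{eq:near}
|m_S-\om|\le4\tau|\om|\le\tfrac1{10}\im\om\qquad\text{wherever }\one_S=0.
\end{equation}

\begin{lemma}\label{le:diff}
There is $C_1=C_1(\kappa)$ with the following property. Let $S\subseteq S'$ and $U=S'\setminus S$. Suppose that $\|\xi_S\|_\infty\le3\tau$, $\|\xi_{S'}\|_\infty\le3\tau$ and $\|B\one_{S'}\|_\infty\le\tau$. Then
\[
|\xi_{S'}-\xi_S|\le W_U+C_1\,4^\rho\Lambda\,\frac{|U|}N.
\]
\end{lemma}

\begin{proof}
Write $m=m_S$, $m'=m_{S'}$ and $f=\xi_{S'}-\xi_S$. By \eqref{eq:cav}, $m'-m=mm'f/\om-\one_Um$. Hence
\[
f=Tf+b,\qquad\text{where}\quad TF=B(mm'F),\quad b=-\om B(\one_Um).
\]
By \eqref{eq:near}, $|TF|\le2B|F|$ and $|T^{k-1}b|\le2^kB^k\one_U$. In particular $\sum_{k=1}^\rho|T^{k-1}b|\le W_U$. It remains to show that $1-T$ is invertible and to bound $R=(1-T)^{-1}T^\rho b$.

\emph{Bulk angles.} We have $|mm'/\om^2-1|\le7\tau+\one_{S'}$. The Cauchy--Schwarz inequality gives $(B(\one_{S'}|F|))^2\le\tau B|F|^2$. Therefore
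\[
\|T-\om^2B\|_{2\to2}\le7\tau+\sqrt\tau\le\frac1{2C_0},
\]
and Lemma \ref{le:B}$(ii)$ gives $\|(1-T)^{-1}\|_{2\to2}\le2C_0$. Now write
\[
R=\sum_{k=\rho}^{2\rho}T^kb+T^{\rho+1}(1-T)^{-1}T^\rho b.
\]
By Lemma \ref{le:B}$(i)$, the sum is at most $2^{2\rho+3}|U|/N$ in modulus. By the same lemma,
\[
\|T^\rho b\|_2\le2^{\rho+1}\sqrt{2/N}\,|U|,\qquad \|T^{\rho+1}\|_{2\to\infty}\le2^{\rho+1}\sqrt{2/N}.
\]
Thus $\|R\|_\infty\le(8+16C_0)4^\rho|U|/N$.

\emph{Other admissible angles.} By \eqref{eq:cav}, $\im m=|m|^2(y+B\im m)$. By \eqref{eq:near}, $B\im m\le1.1\im\om$. Since $y=\eta\im\om/|\om|^2$, it follows that
\[
|m|^2B\im m\le\frac{1.1|\om|^2}{\eta+1.1|\om|^2}\im m\le(1-\eta/2)\im m.
\]
The same holds for $m'$. Let $\sigma=\sqrt{\im m\,\im m'}$. The Cauchy--Schwarz inequality gives $|mm'|B\sigma\le(1-\eta/2)\sigma$. Also $|mm'|\le C\sigma$ and $\sigma\le2$, by \eqref{eq:near}. By induction on $k\ge1$,
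\[
|T^kF|\le C\|F\|_\infty(1-\eta/2)^{k-1}B\sigma.
\]
So $\|(1-T)^{-1}\|_{\infty\to\infty}\le C/\eta$. Since $\|T^\rho b\|_\infty\le2^{\rho+2}|U|/N$, we get $\|R\|_\infty\le C2^\rho|U|/(N\eta)$.
\end{proof}

Call a vertex set $S$ \emph{sparse} if
\begin{equation}\label{eq:sparse}
\|W_S\|_\infty\le\tau\qquad\text{and}\qquad C_1\,4^\rho\Lambda|S|/N\le\tau.
\end{equation}
Subsets of a sparse set are sparse, and a sparse set satisfies $\|B\one_S\|_\infty\le\tau$.

\begin{lemma}\label{le:small}
If $S$ is sparse, then $\|\xi_S\|_\infty\le2\tau$.
\end{lemma}

\begin{proof}
Replace $\om$ by $te^{i\phi}$ with $0<t\le|\om|$. This does not increase $\Lambda$, so $S$ stays sparse. The norm $\|\xi_S\|_\infty$ is continuous in $t$, and tends to $0$ with $t$ because $|m_S|\le1/y$. Whenever the norm is at most $3\tau$, Lemma \ref{le:diff} applied to $\emptyset\subseteq S$ shows that it is at most $2\tau$. So it never exceeds $2\tau$.
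\end{proof}

\section{Validity of the cavity prediction near the zeros}\label{sec:valid}

Section \ref{sec:stab} supplies good trial values along a path for as long as the path is sparse. The following lemma shows that a long random path is very likely to be sparse, even if each step is biased by a factor of two.

\begin{lemma}\label{le:walk}
Let $d$ be large and $L+1\le N^{1-\ep/2}$. Grow a random path from a given first edge, one vertex at a time, stopping at a possibly random length of at most $L$. Suppose that, given the past, each possible next vertex has probability at most $2/q$. Then the vertex set $S$ of the path satisfies $\|W_S\|_\infty\le\tau$ with probability at least $1-N^{-6}$.
\end{lemma}

We first deduce the main theorem and then prove the lemma.

\subsection{The exact messages}

\begin{proof}[Proof of Theorem \ref{th:main}]
For $P=(v_0,\dots,v_k)$ take the trial value
\[
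\tilde r(P)=m_{P^-}(v_{k-1},v_k).
\]

\emph{The residual.} Suppose that $P$ is sparse. Equation \eqref{eq:cav} gives $1/\tilde r(P)=\zeta-Bm_{P^-}(v_{k-1},v_k)$. Since $m_P(v_k,w)=0$ for $w\in P$, we also have $\frac1q\sum_w\tilde r(Pw)=Bm_P(v_{k-1},v_k)$. Hence
\[
\Delta(P)=\om^{-1}(\xi_P-\xi_{P^-})(v_{k-1},v_k).
\]
By Lemma \ref{le:small} we may apply Lemma \ref{le:diff} with $U=\{v_k\}$. A non-backtracking walk from $v_k$ cannot return to $v_k$ within $\rho$ steps, so $W_U(v_{k-1},v_k)=0$. Therefore
\begin{equation}\label{eq:res}
\frac{|\Delta(P)|}y\le\delta:=\frac{C_1}{\sin\kappa}\cdot\frac{4^\rho\Lambda}{N\eta}.
\end{equation}
The hypothesis gives $\delta\le C4^\rho N^{-\ep}$, which is at most $1/2$ for large $d$.

\emph{A random path.} Still assuming that $P$ is sparse, put
\[
Q=\frac y2+\frac1q\sum_w\im\tilde r(Pw),\qquad p_w=\frac{\im\tilde r(Pw)}{qQ},\qquad p_\dagger=\frac y{2Q}.
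\]
The numbers $p_w$ and $p_\dagger$ sum to one. As $|\Delta(P)|\le y/2$, we have $\im(-1/\tilde r(P))\ge Q$. So Lemma \ref{le:comp} and \eqref{eq:res} give
\begin{equation}\label{eq:sub}
\Gamma(P)\le\sum_wp_w\Gamma(Pw)+p_\dagger\cdot2\delta^2.
\end{equation}
The path $P$ has at least $(1-\tau)q$ extensions, because $\|B\one_P\|_\infty\le\tau$. By \eqref{eq:near}, each $\im\tilde r(Pw)$ lies between $0.9\im\om$ and $1.1\im\om$. It follows that
\[
p_w\le\frac2q,\qquad p_\dagger\ge\frac{\eta}{\eta+2.2|\om|^2}\ge\frac\eta3.
\]

Let $L=1+\lceil18\eta^{-1}\log N\rceil$. For large $d$ we have $\Lambda(L+1)\le N^{1-\ep/2}$, so every path of length at most $L$ satisfies the second condition in \eqref{eq:sparse}. The path $(u,v)$ is sparse, since $W_{\{u,v\}}\le2\sum_{k\ge1}(2/q)^k\le\tau$.

Start from $(u,v)$. At each stage move from $P$ to $Pw$ with probability $p_w$, or be killed with probability $p_\dagger$. Stop if the path has length $L$ or is not sparse. Length $L$ is reached with probability at most $(1-\eta/3)^{L-1}\le N^{-6}$. By Lemma \ref{le:walk}, a path that is not sparse is reached with probability at most $N^{-6}$.

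\emph{Conclusion.} If the process stops at $P$, then $P^-$ is sparse. So \eqref{eq:near} shows that $\tilde a=-1/\tilde r(P)$ satisfies $|\tilde a|\le2/|\om|$ and $\im\tilde a\ge c/|\om|$. By \eqref{eq:rec}, $a=-1/r(P)$ satisfies
\[
|a|\le|\zeta|+\frac1y\le\frac{C}{\eta|\om|},\qquad \im a\ge y\ge\frac{c\eta}{|\om|}.
\]
Hence $\Gamma(P)\le C\eta^{-3}\le CN^3$. Iterating \eqref{eq:sub} until the process is killed or stopped, we obtain
\[
\Gamma(u,v)\le2\delta^2+CN^{-3}\le C\delta^2.
\]
By \eqref{eq:rel}, $|r(u,v)/\tilde r(u,v)-1|\le C\delta$.

Finally, $\tilde r(u,v)=\om/(1-\xi_{\{u\}}(u,v))$, and $W_{\{u\}}(u,v)=0$ because $\rho+1<g$. Lemma \ref{le:diff} applied to $\emptyset\subseteq\{u\}$ gives $|\xi_{\{u\}}(u,v)|\le\delta$. Thus $|r(u,v)/\om-1|\le C\delta$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{le:walk}]
For $1\le k\le\rho$, let $\Sigma_k(v)$ be the set of vertices at distance $k$ from $v$. It has at most $2q^k$ elements. By \eqref{eq:geo}, $B^k\one_S(u,v)\le q^{-k}|S\cap\Sigma_k(v)|$. So if $\|W_S\|_\infty>\tau$, there are $k$ and $v$ with
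\begin{equation}\label{eq:bad}
|S\cap\Sigma_k(v)|>\tau(q/4)^k.
\end{equation}

Fix $k$ and put $j=\lfloor\tau(q/4)^k/(3k)\rfloor$. For large $d$,
\[
j\ge\frac{\tau(q/4)^k}{6k}\ge\frac{\tau q}{24}.
\]
Two visits to $\Sigma_k(v)$ that are at most $\rho$ steps apart are joined by a geodesic piece of the path, so they are at most $2k$ steps apart. Thus \eqref{eq:bad} lets us choose greedily $j+1$ visit times $t_0<\dots<t_j$ whose gaps all exceed $\rho$.

There are at most $(L+1)\binom Lj$ choices of these times. Given the path up to time $t_0$, there are at most $2q^k$ choices of $v$. For $l\ge1$, given the path up to time $t_l-\rho$, the probability of being in $\Sigma_k(v)$ at time $t_l$ is at most $2q^k(2/q)^\rho$, again by \eqref{eq:geo}. So the probability that \eqref{eq:bad} holds for some $v$ is at most
\[
2q^k(L+1)\Big(\frac{eL}j\cdot\frac{2^{\rho+1}q^k}N\Big)^{j}
\le2N^2\Big(\frac{33\cdot16^\rho}{\tau}\cdot\frac LN\Big)^{j}
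\le2N^{2-\ep j/4}.
\]
Here we used $k4^k\le8^\rho$ and that $d$ is large. Since $j\ge\tau q/24$, the sum over $k\le\rho$ is at most $N^{-6}$ for large $d$.
\end{proof}

\subsection{The distribution of the zeros}

What remains is a standard inversion of the Stieltjes transform.

\begin{proof}[Proof of Theorem \ref{th:zeros}]
By averaging, it suffices to treat $\nu=\nu_v$. In cases $(i)$, $(ii)$ and $(iii)$ take respectively
\[
\eta_0=N^{-1+\ep/2},\qquad \eta_0=N^{-1/2+\ep/2},\qquad \eta_0=C_2N^{-1/3},
\]
where $C_2=C_2(\kappa)$ is large. We may assume $\eta_0\le1/2$: this holds for large $d$ in the first two cases, and the third claim is trivial otherwise. We will show that $D\le C\eta_0\log N$, which proves all three claims.

Let $t_0=\sqrt{1-\eta_0}$. For $0<t\le t_0$, let $\zeta_t$ correspond to $\om=te^{i\phi}$, and let $x(t)$ be the maximum of $|r(u,w)/\om-1|$ over all directed edges $(u,w)$. In the first two cases we bound $x(t)$ by Theorem \ref{th:main}, with $\ep/2$ in place of $\ep$, for $t\ge1/N$, and by Theorem \ref{th:all} for $t<1/N$. In the third case we use Theorem \ref{th:all} throughout. In every case $x(t)\le1/6$, and $\int_0^{t_0}x(t)\,dt/t$ is bounded respectively by
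\[
\frac{C4^\rho\log N}N,\qquad \frac{C4^\rho(\log N+1/\eta_0)}N,\qquad \frac C{\sqrt{N\eta_0}}.
\]
Each of these is at most $C\eta_0$.

Since $|s_*|\le2t$, equation \eqref{eq:vertex} gives $|s_*/s_v-1|\le3x(t)$, and so $|s_v-s_*|\le12t\,x(t)$. The function
\[
F(\zeta)=\int\log(\zeta-\lambda)\,d(\nu_v-\nu_*)(\lambda)
\]
vanishes at infinity and has derivative $s_v-s_*$. As $|d\zeta_t/dt|\le2/t^2$, integration gives
\begin{equation}\label{eq:F}
|F(\zeta_{t_0})|\le C\eta_0.
\end{equation}

For $1/2\le t\le t_0$ and $\eta=1-t^2$, we have $|\zeta_t-E|\le3\eta$ and $y\ge\eta\sin\kappa$. Therefore
\[
\nu_v([E-\eta,E+\eta])\le C\eta\im s_v\le C\eta.
\]
The same holds for $\nu_*$, and the bound $C\eta$ is trivial for $\eta\ge3/4$. With the principal branch of the logarithm,
\[
\Big|\frac1\pi\im\log(\zeta_{t_0}-\lambda)+\one_{\{\lambda>E\}}\Big|\le\frac{C\eta_0}{\eta_0+|\lambda-E|}.
\]
Summing over dyadic intervals around $E$, the right side has integral at most $C\eta_0\log N$ against both $\nu_v$ and $\nu_*$. Together with \eqref{eq:F}, this gives $D\le C\eta_0\log N$.
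\end{proof}

\section{CONCLUSIONS AND FUTURE WORK}

On a regular graph of large degree, the cavity method gives the exact shifts almost down to distance $1/N$ from the bulk zeros. On the densest graphs of girth $3$, $4$, $6$, $8$ and $12$, this is the mean spacing of the zeros. The proof uses the cavity fixed point of graphs with cycles, the object studied in \cite{BN}, to account for the self-avoidance of paths far longer than the girth.

Three restrictions remain. First, near the origin, and so at real temperatures, we obtain only the exponent $1/2$, although we expect the exponent $1$. There our results do not contain the theorem of \cite{FH}, nor that of \cite{KK} for girth $3$ or $4$. Second, for small $d$ we obtain only the exponent $1/3$, because a few deleted neighbours are then no longer a small perturbation. Third, we have not determined the optimal scale at the endpoints $\pm2$. It would also be interesting to allow a few short cycles, and so to reach the scale $n^{-1+\ep}$ for random regular graphs.

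\end{document}
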